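# On Reducing Iterated Belief Revision to Finitely Many Steps: Stationary Operators and Pisot Numbers

Claude

*Autonomous unpublished manuscript*

> **Abstract** Booth and Chandler's proper ordinal interval (POI) operators give a belief state enough structure to fix the outcome of two successive revisions. We ask whether that structure, or the outcomes of some bounded number of revisions, can fix the outcomes of all of them. We work in a finite language with at least two atoms, with admissible operators that have a state of ignorance and are *stationary*: how two equally plausible worlds come to be ordered depends only on which later inputs each satisfies, so long as neither is reinstated as a model of the agent's beliefs. We show that every such operator orders these pairs by geometrically weighted sums, up to the breaking of ties, at a unique rate between 1/2 (as in restrained revision) and 2 (as in lexicographic revision). At no intermediate rate can states be identified with POI assignments. A reduction to boundedly many steps is possible at a given rate exactly when the rate or its reciprocal is a Pisot number. For each intermediate rate of this kind, we construct a POI operator whose states record one of finitely many relations between each two worlds, and we determine how many relations are needed. The least number, seven, is reached only at the golden ratio and its reciprocal.

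## 1 Introduction

The best known operators satisfying the postulates of Darwiche & Pearl (1997) treat a belief state as a total preorder (TPO) over worlds. They thereby reduce iterated revision to single-step revision, a position criticised by Booth & Chandler (2017) and not required by the postulates themselves (Aravanis, Peppas & Williams 2019). Building on Booth & Meyer (2011), Booth & Chandler (2018) offered an alternative. Each state is associated with a *proper ordinal interval* (POI) assignment, which determines the posterior TPO and hence the result of any two revisions. They left open how the posterior assignment is obtained, and took no stand on whether states simply are such assignments.

This suggests a question that, to our knowledge, has not been raised. *If iterated revision does not reduce to one step, can it reduce to two, or to any finite number?* Without some constraint on long sequences of inputs the question is trivial, since one can stipulate an arbitrary posterior assignment for each prior assignment and input. We therefore impose one constraint, *Stationarity*, which extends to sequences something that all POI operators already do at a single step: they compare equally plausible worlds on the new evidence alone. The constraint lapses when accepting an input reinstates one of the two worlds as a serious possibility.

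Under the standing assumptions of the next section, we obtain four results.

1. A stationary operator compares the pairs covered by the constraint by giving the $i$-th input a weight $\lambda^i$, for a unique rate $\lambda\in[1/2,2]$. Only exact ties between sums are left undecided.
2. If $1/2<\lambda<2$, states cannot be identified with POI assignments.
3. Some stationary operator of rate $\lambda$ reduces to finitely many steps iff $\lambda$ or $1/\lambda$ is a Pisot number.
4. At each such rate strictly between $1/2$ and $2$, finitely many qualitative relations between worlds can serve as the state. We determine the exact number required.

The closest results on revision concern states that are TPOs. Chandler & Booth (2019) show that the Darwiche–Pearl postulates, two independence conditions and neutrality leave only natural, restrained and lexicographic revision. Schwind, Konieczny & Pino Pérez (2023) extend the Darwiche–Pearl postulates to longer iterations and find that very few operators on TPOs survive. We make no assumption about what states are, and find infinitely many further operators that need only finitely many states. Booth & Meyer (2011) propose some conditions on posterior assignments, together with an operator on numerical intervals. The link between finite automata and Pisot numbers comes from the theory of numeration systems (Berend & Frougny 1994; Frougny & Pelantová 2018), where a numerical base is given in advance. Our main task is to extract the base from purely ordinal postulates.

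After fixing notation in 'Preliminaries', we introduce the new postulate and its representation theorem in 'A principle of stationarity'. The negative result is in 'Intervals are not enough'. In 'Characterisation of the reducible rates' we turn to arbitrary finite depths, and in 'Ordinal structures that do suffice' we describe the resulting operators. Open points are collected in 'Conclusions and further work'. The longer proofs are in the appendix.

## 2 Preliminaries

We work in a finitely generated propositional language with at least two atoms, and identify logically equivalent sentences. $W$ is the set of worlds and $[\![A]\!]$ is the set of models of $A$. A world also stands for the sentence of which it is the only model. Inputs are consistent sentences.

Each state $\Psi$ has a belief set $[\Psi]$ and a TPO $\preceq_\Psi$ on $W$, with strict part $\prec_\Psi$ and indifference $\sim_\Psi$. We assume the AGM postulates (Alchourrón, Gärdenfors & Makinson 1985) in semantic form: the models of $[\Psi]$ are $\min(\preceq_\Psi,W)$, and those of $[\Psi*A]$ are $\min(\preceq_\Psi,[\![A]\!])$. We also assume that $*$ is *admissible* (Booth & Meyer 2006):

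> $(\mathrm{C1}^*_\preceq)$ If $x,y\in[\![A]\!]$, then $x\preceq_{\Psi*A}y$ iff $x\preceq_\Psi y$.
>
> $(\mathrm{C2}^*_\preceq)$ If $x,y\in[\![\neg A]\!]$, then $x\preceq_{\Psi*A}y$ iff $x\preceq_\Psi y$.
>
> $(\mathrm{P}^*_\preceq)$ If $x\in[\![A]\!]$, $y\in[\![\neg A]\!]$ and $x\preceq_\Psi y$, then $x\prec_{\Psi*A}y$.

Finally, we assume that there is a state of *ignorance* $\Psi_0$, in which all worlds are tied. These assumptions are in force throughout.

**Definition 1** (Booth & Chandler 2018). A *POI assignment* for $\Psi$ is a TPO $\le_\Psi$ on $\{x^+,x^-:x\in W\}$ such that $x^+<_\Psi x^-$, and such that $x^+\le_\Psi y^+$, $x^-\le_\Psi y^-$ and $x\preceq_\Psi y$ are equivalent. $*$ is a *POI operator* if every state has an assignment from which each $\preceq_{\Psi*A}$ is obtained in two steps. First order the worlds using $x^+$ for the $A$-worlds and $x^-$ for the others. Then move the minimal $A$-worlds to the front ('naturalisation').

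POI operators are admissible. They include lexicographic revision (Nayak, Pagnucco & Peppas 2003), which puts all $A$-worlds ahead of all others. They also include restrained revision (Booth & Meyer 2006), which uses $A$ only to break ties before naturalising.

For a sequence $\mathbf A=(A_1,\dots,A_n)$, we write $\Psi*\mathbf A$ for the result of revising by its members in turn. Put $A(x)=0$ if $x\in[\![A]\!]$ and $A(x)=1$ otherwise. The *record* of $x$ is the binary word $\mathbf A(x)=A_1(x)\cdots A_n(x)$.

## 3 A principle of stationarity

If $x\sim_\Psi y$, admissibility determines how $x$ and $y$ compare after one input, given only which of them satisfies it. We extend this to sequences. An exception is needed, because accepting a surprising input may force one of the two worlds to the front.

**Definition 2.** A revision *reinstates* $x$ if $x$ is a model of the posterior belief set but not of the prior one. A sequence of revisions reinstates $x$ if one of its steps does.

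By AGM, a sequence whose conjunction is consistent with $[\Psi]$ reinstates nothing when applied to $\Psi$. Our principle is the following.

> $(\mathrm{St}^*_\preceq)$ Suppose $x\sim_\Psi y$, $x'\sim_{\Psi'}y'$, $\mathbf A(x)=\mathbf B(x')$ and $\mathbf A(y)=\mathbf B(y')$. Suppose that revising $\Psi$ by $\mathbf A$ reinstates neither $x$ nor $y$, and that revising $\Psi'$ by $\mathbf B$ reinstates neither $x'$ nor $y'$. Then $x\preceq_{\Psi*\mathbf A}y$ iff $x'\preceq_{\Psi'*\mathbf B}y'$.

We call operators that satisfy it *stationary*. Like Booth & Chandler's $(\beta1^*_\preceq)$ and $(\beta2^*_\preceq)$, the principle relates the outcomes of different revisions and makes an exception for Success. Lexicographic revision satisfies it, since the last input separating the two worlds decides. So does restrained revision, where the first one decides.

For a word $u=u_1\cdots u_n$, let $V_\lambda(u)=\sum_i u_i\lambda^i$.

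**Definition 3.** $*$ has *rate* $\lambda\in[1/2,2]$ if, whenever $x\sim_\Psi y$ and revising $\Psi$ by $\mathbf A$ reinstates neither world,
$$V_\lambda(\mathbf A(x))<V_\lambda(\mathbf A(y))\quad\text{implies}\quad x\prec_{\Psi*\mathbf A}y .$$

**Theorem 1.** *Every stationary operator has exactly one rate. Every $\lambda\in[1/2,2]$ is the rate of a stationary POI operator.*

Thus a stationary agent who starts from ignorance and receives jointly consistent inputs ranks worlds by the total weight of the inputs they violate, up to the breaking of ties. Restrained revision has rate $1/2$ and lexicographic revision has rate $2$. At these two rates, and at all but countably many others, distinct records of equal length have distinct values, so there are no ties to break.

The theorem recalls Koopmans' (1960) derivation of discounted utility from stationarity (see also Bleichrodt, Rohde & Wakker 2008). Here, however, each period has only two outcomes, there is no continuity assumption, and only common initial and final segments may be cancelled. Geometric weights also arise in the classification of reduction orderings on two-letter strings (Perlo-Freeman & Pröhle 1997). Our proof does not rely on these results.

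## 4 Intervals are not enough

Reductionism is the case $k=1$ of a family of progressively weaker theses:

> $(\mathrm{Red}^*_k)$ If $[\Psi*\mathbf A]=[\Psi'*\mathbf A]$ for all sequences $\mathbf A$ of length at most $k$, then the same holds for all sequences.

Passing from one step to two turns out to yield no new rate.

**Theorem 2.** *Let $*$ be stationary, with rate $1/2<\lambda<2$. Then $(\mathrm{Red}^*_2)$ fails. If $*$ is a POI operator, there are two states with the same POI assignment that yield different beliefs after some sequence of inputs.*

**Proof:** Take distinct worlds $w,x,y$ and let $C=w\vee x$. For a word $u$ containing a 1, obtain $\Phi_u$ from $\Psi_0$ by revising at step $i$ by $C$ if $u_i=1$, and by $\top$ otherwise. Its TPO has the two levels $[\![C]\!]$ and $[\![\neg C]\!]$. Measured in units of the next input's weight, their values differ by $d(u)=V_\lambda(u)/\lambda^{|u|+1}>0$.

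Suppose $d(u)\ne1$ and consider a further input $B$. If $B$ is consistent with $C$, the worlds of $C\wedge B$, $C\wedge\neg B$, $\neg C\wedge B$ and $\neg C\wedge\neg B$ are ordered by the distinct values $0$, $1$, $d(u)$ and $d(u)+1$. If it is not, AGM and $(\mathrm{C2}^*_\preceq)$ give the order $B$, $C$, $\neg C\wedge\neg B$. So the outcomes of up to two revisions depend only on whether $d(u)<1$ or $d(u)>1$. The same holds for the POI assignment, if there is one. The only comparison that the TPO leaves open is that of $x^-$ with $y^+$, and it is revealed by $B=w\vee y$.

It remains to find $u,u'$ with $d(u),d(u')$ on the same side of 1, and a sequence of inputs that orders $x$ and $y$ differently from $\Phi_u$ and from $\Phi_{u'}$. A final revision by $x\vee y$ then yields different beliefs.

If $\lambda\le1$, choose $u$ with $1<d(u)<\sum_{j\ge0}\lambda^j$. The word $1$ will do if $1/2<\lambda<1$, and $11$ if $\lambda=1$. Choose $m$, and then $u'=1^n$, so that $d(u)<\sum_{j<m}\lambda^j<d(u')$. Now revise $m$ times by $w\vee y$.

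If $\lambda>1$, the values $d(u)$ are dense in $[0,1/(\lambda-1)]\supseteq[0,1]$, by the greedy expansion in base $\lambda$. Choose $d(u)<\lambda-1<d(u')<1$, and revise by $C$ and then by $w\vee y$. The resulting differences, $d(u)+1-\lambda$ and $d(u')+1-\lambda$, have opposite signs. ∎

## 5 Characterisation of the reducible rates

One might expect Theorem 2 to extend to every $k$. For most rates it does, but there is an arithmetical class of exceptions. A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1. Infinitely many lie in $(1,2]$, among them 2 and the golden ratio $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *For $\lambda\in[1/2,2]$, the following are equivalent:*

*(a) $\lambda$ is the rate of a stationary operator that satisfies $(\mathrm{Red}^*_k)$ for some $k$;*

*(b) $\lambda$ is the rate of a stationary POI operator with finitely many states;*

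*(c) $\lambda$ or $1/\lambda$ is a Pisot number.*

The number theory enters through one published result. For $1<q<2$, put
$$R=\frac1{q-1},\qquad Y=\Big\{\sum_{i=0}^n\varepsilon_iq^i: n\ge0,\ \varepsilon_i\in\{-1,0,1\}\Big\},\qquad Y_q=Y\cap(-R,R).$$

**Fact** (Akiyama & Komornik 2013; Feng 2016; for this formulation see Frougny & Pelantová 2018, §6.1). *For $1<q<2$, the set $Y_q$ is finite iff $q$ is a Pisot number.*

Theorem 3 has a consequence that can be stated without weights. Lexicographic revision is marked by Recalcitrance: an input survives any next input that is consistent with it. Every finitely reducible stationary operator has a version of this property for inputs received three times.

**Corollary 1.** *Let $*$ be stationary and satisfy $(\mathrm{Red}^*_k)$ for some $k$. Then one of the following holds for all $A,B,C_1,\dots,C_n$ such that $A\wedge B$ and $A\wedge C_1\wedge\dots\wedge C_n$ are consistent:*

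*(i) $A\in[\Psi_0*(C_1,\dots,C_n,A,A,A,B)]$;*

*(ii) $A\in[\Psi_0*(A,A,A,C_1,\dots,C_n,B)]$.*

*The statement is false with two copies of $A$ in place of three.*

**Proof:** By Theorem 3, $q=\max(\lambda,1/\lambda)$ is a Pisot number. The least Pisot number is the real root $\theta\approx1.3247$ of $X^3=X+1$ (Siegel 1944). So $q^3>2$, that is, $1+q+q^2>1/(q-1)$.

Use (i) if $\lambda>1$ and (ii) if $\lambda<1$. Among the inputs before $B$, the copies of $A$ carry the three largest weights. In units of the smallest of these, they total $1+q+q^2$, while the rest total less than $1/(q-1)$. Hence all $A$-worlds precede all $\neg A$-worlds when $B$ arrives.

Since $\theta^2<2$, we have $1+\theta<1/(\theta-1)$. So with two copies both clauses fail for an operator of rate $\theta$, on taking $A=w\vee x$, $C_i=w\vee y$, $B=x\vee y$ and $n$ large. ∎

## 6 Ordinal structures that do suffice

### 6.1 The number of relations needed

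A TPO puts each pair of worlds in one of three relative positions. A POI assignment puts it in one of seven: the intervals coincide, or one of them overlaps, meets or wholly precedes the other. We now look for structures of the same kind that determine their own successors.

**Definition 4.** A *table* for $*$ consists of a finite set $T$ of *positions*, a map $t_\Psi:W^2\to T$ for each state, and maps $\sigma:T\to\{\prec,\sim,\succ\}$ and $\delta:T\times\{0,1\}^2\to T$, such that:

> (T1) $\sigma(t_\Psi(x,y))$ is the relation in which $x$ stands to $y$ in $\Psi$;
>
> (T2) $t_{\Psi*A}(x,y)=\delta(t_\Psi(x,y),A(x),A(y))$ whenever the revision reinstates neither $x$ nor $y$.

**Theorem 4.** *Let $q\in(1,2)$ be a Pisot number and let $\lambda\in\{q,1/q\}$.*

*(a) Every table for a stationary operator of rate $\lambda$ has at least $|Y_q|+2$ positions.*

*(b) Some stationary POI operator of rate $\lambda$ has a table with exactly $|Y_q|+2$ positions, and has the maps $t_\Psi$ themselves as its states. Its $T$, $\sigma$ and $\delta$ do not depend on the language.*

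**Proposition 1.** *$|Y_\varphi|+2=7$. A stationary operator with a table of at most six positions has rate $1/2$ or $2$. One with a table of at most eight has rate $1/2$, $1/\varphi$, $\varphi$ or $2$.*

### 6.2 The golden operator

The operator of rate $\varphi$ is simple to describe. The position of $(x,y)$ is the *lead* of $x$ over $y$, an integer between $-3$ and $3$. It is updated as follows, and symmetrically for negative leads.

| Lead of $x$ over $y$ | Only $x$ satisfies $A$ | Both or neither | Only $y$ satisfies $A$ |
|:-:|:-:|:-:|:-:|
| 0 | 1 | 0 | −1 |
| 1 | 2 | 1 | −1 |
| 2 | 3 | 1 | −1 |
| 3 | 3 | 2 | 1 |

If $A$ contradicts the prior beliefs, a naturalisation step follows. Let $b$ be a world that is now most plausible among those not being reinstated. Each reinstated world takes over $b$'s leads over the non-reinstated worlds, with 0 replaced by 1. Starting from ignorance, these rules always yield a TPO, as the proof of Theorem 4 shows.

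The interval of $x$ wholly precedes that of $y$ exactly when the lead is 3. The POI assignment thus forgets a single distinction, that between leads 1 and 2, and restoring it makes the structure iterable for ever.

The operator also never leaves an $A$-world tied with a $\neg A$-world after revision by $A$. Together with $(\gamma2^*_\preceq)$ of Booth & Chandler (2018), which all POI operators satisfy, this gives their $(\mathrm{P+}^*_\preceq)$. By their results, it therefore satisfies iterated Subexpansion as well as iterated Superexpansion.

## 7 Conclusions and further work

Stationarity places restrained and lexicographic revision at the two ends of a scale of rates, all of which are realised by POI operators. Identifying states with POI assignments confines one to the two ends, just as identifying them with TPOs does. Allowing a reduction to any finite number of steps adds exactly the Pisot numbers in $(1,2)$ and their reciprocals.

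Three matters remain open. We have not classified the ways in which a stationary operator may break exact ties between weighted sums. Stationarity does not constrain a reinstated world's lead over the others, and further postulates might. Finally, we have not determined the least $k$ for which $(\mathrm{Red}^*_k)$ is attainable at a given intermediate rate; Theorem 2 shows only that it exceeds two.

## References

Akiyama, S., and Komornik, V. 2013. Discrete spectra and Pisot numbers. *Journal of Number Theory* 133:375–390.

Alchourrón, C., Gärdenfors, P., and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50:510–530.

Aravanis, T., Peppas, P., and Williams, M.-A. 2019. Observations on Darwiche and Pearl's approach for iterated belief revision. In *Proc. IJCAI 2019*, 1509–1515.

Berend, D., and Frougny, C. 1994. Computability by finite automata and Pisot bases. *Mathematical Systems Theory* 27:275–282.

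Bleichrodt, H., Rohde, K., and Wakker, P. 2008. Koopmans' constant discounting for intertemporal choice: A simplification and a generalization. *Journal of Mathematical Psychology* 52:341–347.

Booth, R., and Chandler, J. 2017. The irreducibility of iterated to single revision. *Journal of Philosophical Logic* 46:405–418.

Booth, R., and Chandler, J. 2018. On strengthening the logic of iterated belief revision: Proper ordinal interval operators. In *Proc. KR 2018*, 210–219. Extended version: arXiv:1807.09942.

Booth, R., and Meyer, T. 2006. Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26:127–151.

Booth, R., and Meyer, T. 2011. How to revise a total preorder. *Journal of Philosophical Logic* 40:193–238.

Chandler, J., and Booth, R. 2019. Elementary iterated revision and the Levi Identity. arXiv:1907.01224.

Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89:1–29.

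Feng, D.-J. 2016. On the topology of polynomials with bounded integer coefficients. *Journal of the European Mathematical Society* 18:181–193.

Frougny, C., and Pelantová, E. 2018. Two applications of the spectrum of numbers. *Acta Mathematica Hungarica* 156. arXiv:1512.04234.

Koopmans, T. 1960. Stationary ordinal utility and impatience. *Econometrica* 28:287–309.

Nayak, A., Pagnucco, M., and Peppas, P. 2003. Dynamic belief revision operators. *Artificial Intelligence* 146:193–228.

Perlo-Freeman, S., and Pröhle, P. 1997. Scott's conjecture is true, position sensitive weights. In *Proc. RTA 1997*.

Schwind, N., Konieczny, S., and Pino Pérez, R. 2023. Iteration of iterated belief revision. In *Proc. KR 2023*.

Siegel, C. L. 1944. Algebraic integers whose conjugates lie in the unit circle. *Duke Mathematical Journal* 11:597–602.

## Appendix

We repeatedly use the greedy expansion: for $1<q\le2$, every number in $[0,1/(q-1)]$ can be written as $\sum_{j\ge1}a_jq^{-j}$ with $a_j\in\{0,1\}$.

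### Proof of Theorem 1

A *word order* is a family $\sqsubseteq$ of TPOs, one on each $\{0,1\}^n$, such that $0\sqsubset1$ and, for all words $s,t$,
$$u\sqsubseteq v\quad\text{iff}\quad sut\sqsubseteq svt .$$

**Lemma 1.** *If $*$ is stationary, there is a word order such that, whenever $x\sim_\Psi y$ and revising $\Psi$ by $\mathbf A$ reinstates neither world, $x\preceq_{\Psi*\mathbf A}y$ iff $\mathbf A(x)\sqsubseteq\mathbf A(y)$.*

**Proof:** Take four distinct worlds $w,x,y,z$. Inputs true at $w$ can give $x,y,z$ any three records of equal length, and they reinstate nothing when applied to $\Psi_0$. So the stated equivalence defines $\sqsubseteq$ on all pairs, unambiguously by $(\mathrm{St}^*_\preceq)$, and $\sqsubseteq$ is total and transitive.

$(\mathrm P^*_\preceq)$ gives $0\sqsubset1$. By $(\mathrm{C1}^*_\preceq)$ and $(\mathrm{C2}^*_\preceq)$, a common suffix does not affect a comparison. By the same postulates, $x$ and $y$ are still tied after a common prefix $s$. Applying $(\mathrm{St}^*_\preceq)$ at the state then reached gives $su\sqsubseteq sv$ iff $u\sqsubseteq v$. ∎

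**Lemma 2.** *For every word order there is $\lambda\in[1/2,2]$ such that $u\sqsubseteq v$ implies $V_\lambda(u)\le V_\lambda(v)$.*

**Proof:** Changing a 0 to a 1 moves a word strictly up. Reversing all words gives another word order and exchanges $\lambda$ with $1/\lambda$, so we may reverse if convenient. We compare words of different lengths by padding them on the right with 0s. This gives a TPO on all words, which is preserved by adding a common prefix.

For words of equal length, write $u\ll v$ if $u1^m\sqsubset v0^m$ for all $m\ge0$. This says that the lead of $u$ can never be reversed. The following properties hold:

- **(a)** $u\ll v$ implies $u\sqsubset v$, and $u'\sqsubseteq u\ll v\sqsubseteq v'$ implies $u'\ll v'$ when all four words have the same length.
- **(b)** $u\ll v$ iff $su\ll sv$. Moreover, $u\ll v$ implies $ut\ll vt'$ whenever $|t|=|t'|$.
- **(c)** $u1^n\ll v0^n$ implies $u\ll v$.

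The first two are immediate. For (c), the case $m\ge n$ is given. For $m<n$, cancel $0^{n-m}$ in $u1^m0^{n-m}\sqsubseteq u1^n\sqsubset v0^n$.

**Step 1: Either $\lambda=1$ works or, after reversing if necessary, $0^K\ll1^K$ for some $K$.**

Suppose that $u\sqsubseteq v$, where both words have length $a$, $v$ contains $p$ ones, and $u$ contains more. If $01$ and $10$ were tied, any two words with the same number of ones would be tied, giving $v\sqsubset u$. So we may assume $01\sqsubset10$. Moving a 1 to the right then lowers a word, so $0^a1^{p+1}\sqsubseteq u\sqsubseteq v\sqsubseteq1^p$. In particular $p\ge1$. This is the case $j=1$ of
$$0^a1^{j+jp}\sqsubseteq1^{jp}0^{a+j}.\tag{1}$$
The general case follows by induction:
$$0^a1^{p+1}1^{j+jp}\sqsubseteq1^p0^{a+1}1^{j+jp}\sqsubseteq1^p0^a1^{j+jp}0\sqsubseteq1^p1^{jp}0^{a+j+1}.$$

Put $b=ap$, $c=bp$ and $z=0^a1^b$. With $j=b$, (1) says that $z1^c\sqsubseteq1^c$. Prefixing $z$ repeatedly gives $z^m\sqsubseteq z^m1^c\sqsubseteq1^c$ for all $m$.

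With $j=a$, (1) says that $0^a1^{a+b}\sqsubseteq1^b0^{2a}$. This gives $0^{2a}1^{m(a+b)}\sqsubseteq z^m$ by induction from $m=0$, since
$$0^{2a}1^{(m+1)(a+b)}\sqsubseteq0^a1^b\,0^{2a}1^{m(a+b)}\sqsubseteq z\,z^m .$$

Hence $0^{2a}1^m\sqsubseteq1^c$ for all $m$. For $K=2a+c$ we obtain $0^K1^m\sqsubseteq0^{2a}1^{c+m}\sqsubseteq1^c\sqsubset1^K$, as required.

From now on assume $0^K\ll1^K$. If $0\ll1$, the first difference between two words decides their order, and $\lambda=1/2$ works. So assume also that $0\not\ll1$.

**Step 2: Counting chains.**

We first claim that $\{0,1\}^n$ cannot be split into nonempty sets $L,H$ with $u\ll v$ for all $u\in L$ and $v\in H$. Take a counterexample with $n$ least. By (b) and minimality, words with the same first letter lie on the same side. So $L$ consists of the words beginning with 0, and $01^{n-1}\ll10^{n-1}$. By (c), $0\ll1$, a contradiction.

For $u\sqsubseteq v$ of equal length, let $[u,v]$ be the set of words of that length lying between them. Let $N(u,v)$ be the largest size of a $\ll$-chain in $[u,v]$. We claim that there is a sequence
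$$u=e_1\sqsubseteq e_2\sqsubseteq\dots\sqsubseteq e_{2r}=v,\qquad r\le N(u,v),\qquad e_j\not\ll e_{j+1}\text{ for all }j<2r.\tag{2}$$
Given $e_{2i-1}$, stop with $e_{2i}=v$ if $e_{2i-1}\not\ll v$. Otherwise let $H=\{e:e_{2i-1}\ll e\}$, an upward closed set. Let $e_{2i}$ be a greatest word outside $H$ and $e_{2i+1}$ a least word in $H$. The first claim and (a) give $e_{2i}\not\ll e_{2i+1}$. The odd terms form a chain in $[u,v]$, which proves (2).

By (a), an interval $[e,e']$ with $e\not\ll e'$ contains at most one member of any chain. Prefixing a word $s$ to a chain, and to the sequence (2), therefore gives
$$N(u,v)\le N(su,sv)\le2N(u,v).\tag{3}$$

Write $N_n=N(0^n,1^n)$. By (b), concatenating the members of two chains gives $N_kN_n\le N_{k+n}$. For an upper bound, take (2) for $[0^k,1^k]$. Every word of length $k+n$ lies in some $[e_j0^n,e_j1^n]$ or some $[e_j1^n,e_{j+1}0^n]$: consider the last $j$ for which $e_j0^n$ is at or below it. An interval of the first kind contains at most $2N_n$ members of a chain, by (3). One of the second kind contains at most one, by (c). Thus
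$$N_kN_n\le N_{k+n}\le6N_kN_n .$$
By Fekete's lemma, $q=\lim N_n^{1/n}$ exists and $q^n/6\le N_n\le q^n$. Since $N_K\ge2$ and $N_n\le2^n$, we have $1<q\le2$.

**Step 3: A scale.**

Put $h(u)=N(0^{|u|},u)$. For $u\sqsubseteq v$ of equal length,
$$N(u,v)-1\le h(v)-h(u)\le N(u,v).$$
For the upper bound, split a chain at $u$. For the lower bound, join a chain in $[0^{|u|},u]$ to a chain in $[u,v]$, dropping the first member of the latter.

Fix a Banach limit $\mathrm{LIM}$, that is, a shift-invariant linear functional on bounded sequences that lies between $\liminf$ and $\limsup$. Define
$$F(u)=\mathrm{LIM}_n\ q^{-|u|-n}\,h(u0^n).$$
Shift invariance gives $F(u0)=F(u)$, so $F$ respects padding. $F$ vanishes on the empty word. Also $F(1^K)>0$, because $h(1^K0^n)\ge N(0^K0^n,0^K1^n)\ge N_n$.

For $u\sqsubseteq v$, padded to equal length, put
$$\|u,v\|=F(v)-F(u)=\mathrm{LIM}_n\ q^{-|u|-n}N(u0^n,v0^n)\ \ge0 .$$
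By (3),
$$\|u,v\|\le q^{|s|}\|su,sv\|\le2\|u,v\|.\tag{4}$$

**Step 4: The first inequality in (4) is an equality.**

When $\|u,v\|>0$, define the *stretch* $\rho(s;u,v)=q^{|s|}\|su,sv\|/\|u,v\|$. It lies in $[1,2]$ and satisfies $\rho(st;u,v)=\rho(s;tu,tv)\,\rho(t;u,v)$. Let $M$ be the supremum of all stretches. Fix any one stretch $\rho_0=\rho(s_0;u_0,v_0)$, and put $\gamma=\|s_0u_0,s_0v_0\|>0$.

Given a small $\eta>0$, choose $s,u,v$ with $\rho(s;u,v)>M-\eta$. Since $\mathrm{LIM}\le\limsup$, for some large $\ell$ there is a chain $t_0\ll\dots\ll t_r$ of words of length $\ell$ between $u$ and $v$, with $r\ge q^\ell\|u,v\|/2$. For $i<r$,
$$t_i\sqsubseteq t_is_0u_0\sqsubseteq t_is_0v_0\sqsubseteq t_{i+1}.$$
So the pairs $J_i=(t_is_0u_0,\,t_is_0v_0)$ lie one after another between $u$ and $v$. By (4), $\|J_i\|\ge q^{-\ell}\gamma$, and hence $\sum_i\|J_i\|\ge\gamma\|u,v\|/2$.

For $e\sqsubseteq e'$, the quantity $\Delta(e,e')=M\|e,e'\|-q^{|s|}\|se,se'\|$ is nonnegative, by (4) and the choice of $M$. It is additive along $\sqsubseteq$, and $\Delta(u,v)<\eta\|u,v\|$. Therefore some $i$ has $\Delta(J_i)<(2\eta/\gamma)\|J_i\|$, which says that $\rho(s;J_i)>M-2\eta/\gamma$. It follows that
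$$M\ge\rho(st_is_0;u_0,v_0)=\rho(s;J_i)\,\rho(t_i;s_0u_0,s_0v_0)\,\rho_0\ge(M-2\eta/\gamma)\,\rho_0 .$$
Letting $\eta\to0$ gives $\rho_0=1$. When $\|u,v\|=0$, the required equality follows directly from (4).

Taking $u$ empty, we conclude that $F(sv)=F(s)+q^{-|s|}F(v)$ for all $s,v$. Hence $F(u)=F(1)\sum_iu_iq^{1-i}$, and $F(1)>0$ because $F(1^K)>0$. Since $F$ is monotone in $\sqsubseteq$, the value $\lambda=1/q$ works. ∎

Lemmas 1 and 2 show that a stationary operator has a rate.

**Regarding uniqueness:** Let $\lambda<\lambda'$ lie in $[1/2,2]$. It suffices to find two words of equal length that $V_\lambda$ and $V_{\lambda'}$ order strictly and oppositely. By reversal we may assume $\lambda<1$. Choose $\mu$ with $\lambda<\mu<\min(\lambda',1)$, and expand $1=\sum_{j\ge1}a_j\mu^j$ with $a_j\in\{0,1\}$. For large $n$, the words $10^n$ and $0a_1\cdots a_n$ are as required.

**Regarding existence:** Given $\lambda$, let the states be the functions $\kappa:W\to\mathbb R$, with lower values more plausible. Place $x^+$ at $\kappa(x)$ and $x^-$ at $\kappa(x)+1$. To revise by $A$, pass to $(\kappa+A(\cdot))/\lambda$. If $A$ contradicts the prior beliefs, then also give the minimal $A$-worlds a common value below all others. This is a POI operator. For initially tied $x,y$ that are not reinstated, $\kappa(y)-\kappa(x)$ after $n$ inputs equals $\big(V_\lambda(\mathbf A(y))-V_\lambda(\mathbf A(x))\big)/\lambda^{n+1}$. So the operator is stationary with rate $\lambda$. ∎

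### Proof of Theorem 4

Let $\sqsubseteq$ be the word order of a stationary operator. For words $u,v$ of equal length, the *future* of $(u,v)$ is the function that says, for all $u',v'$ of equal length, whether $uu'$ is below, tied with or above $vv'$.

**Lemma 3.** *If $(\mathrm{Red}^*_k)$ holds for some $k$, there are finitely many futures. If there is a table, there are at most $|T|$.*

**Proof:** Fix distinct $w,x,y$. Obtain $\Psi_{u,v}$ from $\Psi_0$ by inputs true at $w$ that give $x$ and $y$ the records $u$ and $v$. The future of $(u,v)$ can be read off the belief sets obtained from $\Psi_{u,v}$ by further inputs true at $w$, followed by $x\vee y$. Under $(\mathrm{Red}^*_k)$, these are determined by the belief sets obtained through at most $k$ inputs, for which there are finitely many possibilities. Given a table, the future is determined by $t_{\Psi_{u,v}}(x,y)$, since inputs true at $w$ reinstate nothing. ∎

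**Lemma 4.** *At rate 1 there are infinitely many futures. At rate $q$ or $1/q$, where $1<q<2$, there are at least $|Y_q|+2$, and infinitely many if $Y_q$ is infinite.*

**Proof:** At rate 1, for $m<n$, the continuation $(1^{2m+1},0^{2m+1})$ distinguishes $(0^{2m},1^{2m})$ from $(0^{2n},1^{2n})$.

For the other rates, let $Z$ be the set of finite sums $\sum_{j\ge1}\varepsilon_jq^{-j}$ with $\varepsilon_j\in\{-1,0,1\}$. It is dense in $[-R,R]$. Let $(u,v)$ have length $n$. Up to a positive factor, $V_\lambda(vv')-V_\lambda(uu')$ equals $D+E$, where $D$ and $E$ are as follows.

**(i) Rate $1/q$:** Here $D=\sum_i(v_i-u_i)q^{n-i}$ ranges over $Y$, and $E=\sum_j(v'_j-u'_j)q^{-j}$ ranges over $Z$. Consider the elements of $Y_q$, together with one element of $Y$ above $R$ and one below $-R$. For any two of these, $D<D'$, density gives $E\in Z$ with $D+E<0<D'+E$. So they yield distinct futures.

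**(ii) Rate $q$:** Here $D=\sum_i(v_i-u_i)q^{i-n-1}$ ranges over $Z$, and $E=\sum_j(v'_j-u'_j)q^{j-1}$ ranges over $Y=-Y$. Two values of $D$ that are strictly separated by a point of $Y$ therefore yield distinct futures. Any $m$ points of $Y_q$ cut $(-R,R)$ into $m+1$ open intervals, each containing a nonzero $D$. This gives $m+1$ futures of pairs that are not tied. A tied pair gives one more. ∎

Part (a) of the theorem follows from Lemmas 3 and 4.

For part (b), note that $Y_q$ is finite by the Fact, that $qY+\varepsilon\subseteq Y$ for $\varepsilon\in\{-1,0,1\}$, and that $qR=R+1$. In each case we specify a class of *legal* functions $\kappa:W\to\mathbb R$, and read the position of $(x,y)$ off the difference $d=\kappa(y)-\kappa(x)$. The states are the maps $W^2\to T$ arising from legal functions. A constant function gives $\Psi_0$. Write $\varepsilon=A(y)-A(x)$.

**(i) Rate $1/q$:** Call $\kappa$ legal if every difference lies in $Y_q$ or has absolute value at least $R$. The positions are the points of $Y_q$ and the two rays $(-\infty,-R]$ and $[R,\infty)$. (This is essentially the automaton for representations of zero in base $q$, as in Frougny & Pelantová 2018, with two absorbing states added.) Place $x^+$ at $\kappa(x)$ and $x^-$ at $\kappa(x)+1/q$. Since $1/q<R$, this assignment depends only on the positions.

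Put $\kappa^\circ=q\kappa+A(\cdot)$, which orders the worlds as in the first step of Definition 1. A difference $d$ becomes $qd+\varepsilon$. Points of $Y_q$ go to points of $Y$, and each ray is mapped into itself. So $\kappa^\circ$ is legal, and the new position depends only on the old one and on $\varepsilon$. This defines $\delta$.

If $A$ contradicts the prior beliefs, reset the minimal $A$-worlds to a value $R$ below the least value of the other worlds. The result is legal, and its positions are determined by the old positions and $A$. If $A$ does not contradict the prior beliefs, naturalisation has no effect and we keep $\kappa^\circ$. We have thus defined a POI operator on the states.

There is only one tied position, so (T2) makes the operator stationary. For an initially tied pair that is not reinstated, the difference is exactly the $D$ of Lemma 4(i). So the rate is $1/q$.

**(ii) Rate $q$:** Call $\kappa$ legal if every difference is 0 or lies in $(-R,R)\setminus Y$. The positions are 0 and the $|Y_q|+1$ open intervals that make up $(-R,R)\setminus Y$, which we call *cells*. Place $x^+$ at $\kappa(x)$ and $x^-$ at $\kappa(x)+1$. Since $0,\pm1\in Y$, both the TPO and this assignment depend only on the positions.

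If $d$ lies in a cell, so does $(d+\varepsilon)/q$. Indeed, its absolute value is less than $(R+1)/q=R$, and if it belonged to $Y$ then so would $d$. By connectedness, the map $d\mapsto(d+\varepsilon)/q$ sends each cell into a single cell. This defines $\delta$ on cells. Let $\delta$ send position 0 to 0 if $\varepsilon=0$, and otherwise to the cell that contains $\varepsilon(1-\eta)/q$ for all sufficiently small $\eta>0$.

For a legal $\kappa$ and sufficiently small $\eta>0$, the function $\kappa^\circ=(\kappa+(1-\eta)A(\cdot))/q$ is then legal and has the positions prescribed by $\delta$, because cells are open. It orders the worlds as $\kappa+A(\cdot)$ does, which is the first step of Definition 1.

If $A$ contradicts the prior beliefs, let $b$ have the least $\kappa^\circ$-value outside the minimal $A$-worlds. Reset those worlds to $\kappa^\circ(b)-\eta'$, with $\eta'>0$ sufficiently small. Their position relative to any other world $z$ is that of $(b,z)$ if this is nonzero, and the first positive cell otherwise. So the result is legal, and its positions are determined by the old positions and $A$. As in (i), we obtain a stationary POI operator.

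It remains to check the rate. For an initially tied pair that is not reinstated, the $D$ of Lemma 4(ii) starts at 0 and evolves by $D\mapsto(D+\varepsilon)/q$. By induction and continuity, $D$ always lies in the closure of the pair's position. Hence $D>0$ implies that the position is a positive cell, and the rate is $q$. ∎

### Proof of Theorem 3

**From (a) to (c):** The rates $1/2$ and $2$ satisfy (c). For any other rate, Lemmas 3 and 4 show that $\lambda\ne1$ and that $Y_q$ is finite for $q=\max(\lambda,1/\lambda)$. By the Fact, $q$ is a Pisot number.

**From (c) to (b):** For the rates $1/2$ and $2$, use restrained and lexicographic revision with TPOs as states. Otherwise use Theorem 4(b).

**From (b) to (a):** For each pair of states that some sequence of inputs distinguishes, choose one such sequence. Let $k$ bound the lengths of these finitely many sequences. ∎

### Proof of Proposition 1

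If $|d|\ge R$, then $|qd+\varepsilon|\ge R$. So $Y_q$ is generated from 0 by the maps $d\mapsto qd+\varepsilon$ without leaving $(-R,R)$. For $q=\varphi$ we have $R=\varphi$, and this gives $Y_\varphi=\{0,\pm1/\varphi,\pm1\}$.

Now suppose that a stationary operator with a table has rate strictly between $1/2$ and $2$. By Lemmas 3 and 4 and the Fact, the rate is $q$ or $1/q$ for a Pisot number $q\in(1,2)$. The set $Y_q$ contains $0$, $\pm1$, $\pm(q-1)$ and $\pm(q^2-q-1)$, and $|q^2-q-1|<1$. These seven numbers are distinct unless $|q^2-q-1|$ equals $0$ or $q-1$, that is, unless $q=\varphi$ or $q=\sqrt2$. Since $\sqrt2$ is not a Pisot number, the table has at least nine positions if $q\ne\varphi$. If $q=\varphi$, it has at least seven. ∎

Finally, for $q=\varphi$ the positive cells are $(0,1/\varphi)$, $(1/\varphi,1)$ and $(1,\varphi)$. Numbering them 1, 2 and 3, and applying the map $\delta$ of construction (ii), gives the table in 'The golden operator'.
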